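# The free fall of Hénon's transportation machine is EXPTIME-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hénon described a device of rods and studs which solves the transportation problem by sinking to equilibrium in a viscous fluid. When all rods have the same drag, its motion is steepest descent on the dual linear program. We prove that deciding whether two given rods come to rest at the same height is EXPTIME-complete. Thus no polynomial algorithm predicts the outcome, although some equilibrium can be found in polynomial time. The outcome can be approximated within $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$, and this task becomes PSPACE-complete when $\varepsilon$ is given in binary. The largest number of collisions for an $n\times n$ problem is $2^{\Theta(n)}$. The exponential lower bound and EXPTIME-hardness also hold for the zero-temperature limit of Sinkhorn's algorithm.

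## 1 Introduction

Hénon [Hen02] showed that the transportation problem can be solved by a machine. Heavy rods fall onto studs carried by buoyant rods, and at equilibrium the contact forces form an optimal solution. He proved that the motion ends in finite time. He did not simulate this free motion, which is a many-body problem. Instead he guided the rods with a moving stop, and the result turned out to be the known parametric network simplex algorithm.

Here we determine the complexity of the free motion. There are reasons to expect it to be simple. It is the gradient flow of a linear function on a convex set, two trajectories never move apart, and the constraints form a totally unimodular network system.

We find that a machine with $O(k)$ rods can carry out $2^k$ steps of any fixed Turing machine while it falls. Predicting its rest position is therefore EXPTIME-complete. By the time hierarchy theorem, this rules out a polynomial algorithm without any unproved hypothesis. By comparison, the path of the simplex method under the usual pivot rules can be followed in polynomial space, even for general linear programs.

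Section 2 states the problem, and Section 3 introduces a more convenient model. In Section 4 we build a clock, which gives exponentially many collisions (Theorem 1). In Section 5 the clock drives an exact arithmetic unit, which gives the main result (Theorem 2). Section 6 treats approximate prediction (Theorem 3), and Section 7 treats Sinkhorn's algorithm (Theorem 4). Earlier work is discussed in Section 8. The upper bounds are proved in the Appendix.

## 2 The problem

An *instance* consists of positive rationals $a_i,b_j$ with $\sum a_i=\sum b_j$, and rationals $c_{ij}\in[0,1)$, for $1\le i,j\le n$. Its binary length is $L$. *Row* $i$ has height $\alpha_i$ and weight $a_i$. *Column* $j$ has height $\beta_j$ and buoyancy $b_j$. The studs impose

$$\alpha_i-\beta_j\ge c_{ij}. \tag{1}$$

The rods are released from $\alpha_i=1$, $\beta_j=0$, and obey

$$\dot\alpha_i=-a_i+\sum_jF_{ij},\qquad \dot\beta_j=b_j-\sum_iF_{ij}, \tag{2}$$

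where $F_{ij}\ge0$, and $F_{ij}=0$ unless (1) is tight. We want to predict the final heights.

Notes: (i) Equation (2) is the gradient flow of $U=\sum a_i\alpha_i-\sum b_j\beta_j$ on the polyhedron (1). The contact force is normal to this convex set, so the distance between two solutions cannot increase. In particular the motion is unique.

(ii) Hénon gives an aggregate of rods a speed equal to its net weight, and does not specify when it breaks up. We attach a unit drag to each rod instead. The speed is then the net weight divided by the number of rods, and breaking up is determined by (2).

(iii) Arbitrary costs, with any starting position free of contacts, reduce to the form above. If the initial gaps in (1) are $\gamma_{ij}>0$, with maximum $\Gamma$, take the costs $1-\gamma_{ij}/\Gamma$. All displacements and times are then divided by $\Gamma$.

## 3 Sliders

### 3.1 Definitions

A *slider system* has coordinates $x_1,\dots,x_N$, constant forces $w_1,\dots,w_N$, and constraints of the forms

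$$\pm x_r\pm x_s\le d\quad(r\ne s),\qquad \pm x_r\le d.$$

We write these constraints as $\langle\nu_l,x\rangle\le d_l$, and put $W=\max|w_r|$. The *net force* at a feasible point is the shortest vector of the form

$$v=w-\sum_l\lambda_l\nu_l,\qquad\lambda_l\ge0, \tag{3}$$

where the sum runs over the tight constraints. By the optimality conditions for this projection, a vector (3) is the net force if and only if

$$\langle\nu_l,v\rangle\le0\ \text{ for every tight } l,\text{ with equality when }\lambda_l>0. \tag{4}$$

For use in Section 7 we allow nonlinear drag. A *law* is an odd, strictly increasing function $\varphi$ on $[-W,W]$ with $u\le\varphi(u)\le2u$ for $u\ge0$. Each slider moves with velocity $\varphi(v_r)$ until a new constraint becomes tight. This event is a *collision*, and $v$ is then recomputed. A straight piece of the motion with $v\neq0$ is a *phase*.

The rods are a slider system with the *linear law* $\varphi(u)=u$. The next lemma shows that this description does give the solution of (2).

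**Lemma 1.** *Each $v_r$ is zero or an average of at most $N$ numbers $\pm w_s$. The net force is constant during a phase, and its length strictly decreases at each collision.*

Proof: Suppose $v_r\ne0$. Sum the coordinates of (3) over all $s$ with $|v_s|=|v_r|$, each multiplied by the sign of $v_s$. By (4) the multipliers cancel. This gives the first statement, and shows that $\varphi(v)$ is defined.

Since $\varphi$ is odd and increasing, $\langle\nu_l,\varphi(v)\rangle$ has the sign of $\langle\nu_l,v\rangle$. So the motion is feasible, constraints with $\lambda_l>0$ remain tight, and (4) continues to hold. At a collision the old $v$ still has the form (3) but violates (4). It is therefore no longer the shortest such vector. ∎

Different phases thus have different sets of tight constraints, and there are finitely many phases. Since $U$ is bounded below, the rods come to rest.

### 3.2 From sliders to rods

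Consider a slider system whose motion satisfies $|x_r(t)|\le H$. Put $n=2N$, and list the numbers $x_r,-x_r$ as $y_1,\dots,y_n$. Write $\bar\imath$ for the index with $y_{\bar\imath}=-y_i$. Extend $w$ and $v$ in the same way, so that $\sum w_i=0$.

Replace each constraint $y_i+y_j\le d$ by the pair
$$y_{\bar\imath}-y_j\ge-d,\qquad y_{\bar\jmath}-y_i\ge-d,$$
and each constraint $y_i\le d$ by $y_{\bar\imath}-y_i\ge-2d$. Bound every other difference below by $-2H-1$, a value which is never reached. We obtain a system $y_i-y_j\ge c_{ij}$, in which we set $c_{ii}=0$.

Give each new constraint the multiplier of the one it replaces. In each phase we then have

$$v_i=w_i+\sum_{j\ne i}(\mu_{ij}-\mu_{ji}),\qquad\mu_{ij}\ge0. \tag{5}$$

If $\mu_{ij}>0$, then $y_i-y_j=c_{ij}$ and $v_i=v_j$. After cancelling directed cycles, $\mu$ is a sum of path flows of total value $\frac12\sum|v_i-w_i|\le nW$. So we may assume

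$$\sum_j\mu_{ij}\le nW,\qquad\sum_j\mu_{ji}\le nW. \tag{6}$$

Finally, set

$$\sigma=\frac1{4nW},\qquad a_i=1-\sigma w_i,\qquad b_i=1+\sigma w_i. \tag{7}$$

**Lemma 2.** *Let $y(t)$ be the motion under the linear law. Release rods with these $a,b,c$ at time $-1$ from $\alpha_i=y_i(0)+a_i$, $\beta_i=y_i(0)-b_i$. There is no contact before time $0$, and afterwards $\alpha_i(t)=\beta_i(t)=y_i(\sigma t)$.*

Proof: In free fall, the gap in (1) at time $t<0$ is at least $|t|(a_i+b_j)$, and $\alpha(0)=\beta(0)=y(0)$. For $t\ge0$ take
$$F_{ij}=2\sigma\mu_{ij}\quad(i\ne j),\qquad F_{ii}=1-\sigma\sum_{j\ne i}(\mu_{ij}+\mu_{ji}).$$
These forces act only at contacts and are nonnegative by (6). By (5), the right sides of (2) for row $i$ and column $i$ both equal $\sigma v_i$. ∎

By Note (iii), this gives an instance in the sense of Section 2. It is therefore enough to construct slider systems.

## 4 Timers

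### 4.1 Definitions

A *timer network* is a list of timers $1,\dots,R$. Timer $r$ has an integer *delay* $\theta_r\ge1$ and a set of *inhibitors* chosen among $1,\dots,r-1$.

Timer $r$ is *on* at time $t$ if $t\ge\theta_r$ and none of its inhibitors is on at any time in $[t-\theta_r,t]$. By induction, the times at which a timer is on form finitely many intervals $[t_0,t_1)$ with integer endpoints, where $t_1=\infty$ is allowed.

### 4.2 Mechanical realization

We represent timer $r$ by a slider which starts at $0$ and has force $w_r>0$. The constraints are

$$x_r\le h_r,\qquad x_s+x_r\le h_s\quad\text{for each inhibitor $s$ of $r$}.$$

Thus a timer climbs towards its *cap* $h_r$, and is pushed back to $0$ when an inhibitor reaches its own cap.

We also allow *loads*. A load $u$ is a slider with force $w_u\in[0,3]$ and cap $x_u\le h_u=3$. It is *tied* to one timer $s$ by $x_s+x_u\le h_s$. It may occur in further constraints, provided that they contain no timer and that $x_u$ has coefficient $+1$ in them. The sliders *weaker* than timer $r$ are the later timers and all the loads.

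Let $M$ be the total number of timers and loads, and put

$$\delta_r=\frac{6^{r-R}}{20},\qquad\eta=\frac{\delta_0}{2M},\qquad\Lambda=\frac{2(1+\max_r\theta_r)}{\eta},\qquad w_r=\Lambda^{R+1-r}.$$

Choose rational caps with

$$\theta_r+3\delta_{r-1}\le\frac{h_r}{\varphi(w_r)}\le\theta_r+4\delta_{r-1}. \tag{8}$$

All these numbers can be taken of length polynomial in $M$ and $\log\max\theta_r$. Only the caps depend on $\varphi$. The choice of $\Lambda$ gives

$$w_u\le h_u\le\eta w_r\qquad\text{whenever $u$ is weaker than $r$}. \tag{9}$$

We say that $r$ is *up* if $x_r=h_r$, and *near* if $x_r\ge h_r-\eta w_r$.

**Lemma 3.** *(a) If $r$ is near at time $t$, then it is on at some time within $\delta_r$ of $t$.*

*(b) If $[t_0,t_1)$ is a maximal interval on which $r$ is on, then $r$ is up throughout $[t_0+\delta_r,\,t_1-\delta_r]$.*

Proof: We first record three properties.

**P1.** A constraint between $r$ and a weaker slider can be tight only when $r$ is near. This follows from (9).

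**P2.** We always have $\dot x_r\le\varphi(w_r)$ and $x_r\ge0$. The first holds because $x_r$ has coefficient $+1$ in all its constraints. For the second, if $x_r<0$ then none of these constraints is tight, so $x_r$ increases.

**P3.** Suppose that no inhibitor of $r$ is near. Then $\dot x_r=\varphi(w_r)$ if $r$ is not near, and $\dot x_r\ge w_r/(2M)$ if $r$ is not up.

The first part of P3 follows from P1. For the second, only weaker sliders $u$ can press on $r$. If $u$ does so with multiplier $\lambda_u>0$, then $-v_r=v_u\le w_u-\lambda_u$. Hence
$$v_r\ge w_r-\sum_u(w_u+v_r).$$
There are fewer than $M$ terms, and $\sum w_u\le w_r/2$ by (9). Thus $v_r\ge w_r/(2M)$.

We now prove (a) and (b) together by induction on $r$. Write $\delta=\delta_{r-1}$.

(a) If $r$ is near at time $t$, then $x_r(t)>\varphi(w_r)(\theta_r+2\delta)$ by (8). By P2, we have $t>\theta_r+2\delta$, and $x_r>0$ throughout $[t-\theta_r-2\delta,t]$. So no inhibitor is up in this interval.

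By (b), an inhibitor which is on at some time is up within $\delta$ of that time. Hence none is on in $[t-\theta_r-\delta,t-\delta]$. This says that $r$ is on at $t-\delta$.

(b) No inhibitor is on in $[t_0-\theta_r,t_1)$. By (a), none is near in $(t_0-\theta_r+\delta,t_1-\delta)$. By P2 and P3, $r$ reaches its cap within a time
$$\frac{h_r}{\varphi(w_r)}+2M\eta\le\theta_r+5\delta$$
from the start of this interval, and stays there until its end. Since $\delta_r=6\delta$, the claim follows. ∎

### 4.3 A clock

Fix integers $k,T_0\ge1$ and put $T_j=2T_{j-1}+1$. The *clock* consists of the timers
$$Z_{k+1},\,Y_k,\,Z_k,\,\dots,\,Y_1,\,Z_1,$$
in this order. Further timers will be placed after them. We say that a timer has *level* $j$ when we give it the inhibitors $Z_{j+1},\dots,Z_{k+1}$, besides any others that we mention.

- $Z_{k+1}$ has delay $T_k$ and no inhibitor.
- $Y_j$ has level $j$ and delay $T_{j-1}+1$.
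- $Z_j$, for $j\le k$, has level $j$ and delay $T_{j-1}$, and is inhibited by $Y_j$.

A *$j$-run* is a maximal interval on which none of $Z_{j+1},\dots,Z_{k+1}$ is on. The only $k$-run is $[0,T_k)$. In a $j$-run $[t,t+T_j)$, the timer $Z_j$ is on exactly during $[t+T_{j-1},t+T_{j-1}+1)$. This splits the run into two $(j-1)$-runs of length $T_{j-1}$. The timer $Y_j$ is off in the first and on in the second. There are thus $2^k$ $0$-runs, and the $Y_j$ count them in binary.

For example, with $k=2$ and $T_0=1$, the timers which are on during $[t,t+1)$ are as follows.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| on | none | $Z_1$ | $Y_1$ | $Z_2$ | $Y_2$ | $Y_2,Z_1$ | $Y_2,Y_1$ |

**Theorem 1.** *Every $n\times n$ instance has fewer than $16^n$ collisions. If $4$ divides $n$, some instance has at least $2^{n/4}$.*

Proof: The upper bound is in Appendix A.1. For the lower bound, take the clock without $Z_{k+1}$. The other timers are on at the same times as before, up to time $T_k$. The timer $Z_1$ comes on $2^{k-1}$ times, and each time it is followed by its inhibitor $Y_1$. By Lemma 3, its slider travels from $0$ to its cap and back $2^{k-1}$ times. This needs at least $2^k$ phases. There are $2k$ sliders, so Lemma 2 gives $n=4k$. ∎

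## 5 Exact arithmetic

### 5.1 Gates

Our numbers will become doubly exponentially small, far smaller than the timing errors in Lemma 3. We therefore need gates whose results do not depend on timing at all.

A *register* is a slider with zero force, starting in $[-\frac12,\frac12]$. Below, $X$ and $X'$ denote the coordinates of two different registers, each multiplied by a chosen sign. There are two instructions.

- **Clamp** replaces $X$ by $\max(X,0)$.
- **Mix** is allowed when $XX'\le0$. It replaces both $X$ and $X'$ by $\kappa(X+X')$, where

$$\kappa=\frac12\left(1-\frac{\varphi(1/2)}{\varphi(1)}\right)\frac{\varphi(1)-\varphi(1/3)}{\varphi(1)+\varphi(1/3)}.$$

We have $0<\kappa<\frac12$, and $\kappa=\frac18$ for the linear law. Both instructions keep the registers in $[-\frac12,\frac12]$. A *program* is a finite list of instructions.

**Lemma 4.** *Suppose that all mixes are allowed when a given program is executed $2^k$ times from given rational register values. Then a slider system of polynomial size performs exactly this computation and comes to rest. For a fixed program it has $O(k)$ sliders.*

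Proof: Let there be $J$ instructions, and take the clock with $T_0=20J+20$. For instruction $j$, add two timers of level $0$: first $P'_j$ with delay $20j+3$, then $P_j$ with delay $20j$, inhibited by $P_j'$. In each $0$-run, $P_j$ is on for three time units, beginning $20j$ units after the start.

Each instruction has its own *gate*. The gate contains a load $z$ of force $3$, which is tied to $P_j$ and starts at its cap $3$.

A mix gate also has a lower jaw $p$ of force $1$ and an upper jaw $q$ of force $-1$. They start at $-1$ and $1$, and satisfy

$$z+p\le2,\qquad z-q\le2,\qquad p\le X\le q,\qquad p\le X'\le q.$$

A clamp gate has only the lower jaw, with $z+p\le2$, $p\le X$ and $p\le0$.

In the starting position, the load holds the jaws open and they touch no register. The gate stays at rest while $P_j$ is not near. We show that when $P_j$ is on during $[t_0,t_0+3)$, the gate executes its instruction and returns to its starting position, all within $[t_0-\frac1{20},t_0+13]$. These intervals are disjoint, so the lemma follows by induction. The velocities below are read from (3) and (4).

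Consider a mix gate. Denote the initial values of the two signed registers by $\xi\ge0\ge\xi'$.

*Step 1: Release.* By Lemma 3, nothing moves before $t_0-\frac1{20}$, and $z\le0$ at $t_0+\frac1{20}$. We always have $z\ge0$, since none of its constraints would be tight at a negative value. During this interval the jaws advance by at most $\frac15$, so they do not reach the registers.

Moreover, $p=-q$ throughout the interval. Indeed, if $p<-q$, then $p$ is out of contact and rises at the speed $\varphi(1)$, which $-q$ cannot exceed. The case $p>-q$ is symmetric.

*Step 2: Closing.* The jaws are now free of the load. Measure time $t$ from the instant at which they would meet at $0$ if there were no registers, and put $\rho=\varphi(1/2)/\varphi(1)$.

Each jaw reaches the register on its own side at a time $t\le0$. It then pushes that register at speed $\varphi(1/2)$, with
$$p=(1-\rho)\xi'+\varphi(1/2)\,t,\qquad q=(1-\rho)\xi-\varphi(1/2)\,t.$$
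The two pairs meet at a time $t\ge0$, and all four sliders stop at
$$m=\tfrac12(1-\rho)(\xi+\xi').$$
Both jaws have speed at least $\frac12$ until then, so this step lasts at most two time units. It ends while $P_j$ is still up.

*Step 3: Opening.* The timer $P_j$ is up until $t_0+3-\frac1{20}$, and is no longer near after $t_0+3+\frac1{20}$. At the latter time $z\le\frac35$, so the load has not reached the jaws. From then on it is free of the timer.

By symmetry, assume $m\ge0$. The load meets the lower jaw first and pushes it down at speed $\varphi(1)$. The upper jaw pushes the two registers down at the smaller speed $\varphi(1/3)$. The slack in $z-q\le2$ equals $p+q$. It starts at $2m$ and decreases at the rate $\varphi(1)+\varphi(1/3)$. When it vanishes, the registers are at
$$m-\frac{2m\,\varphi(1/3)}{\varphi(1)+\varphi(1/3)}=\kappa(\xi+\xi').$$
The load now opens both jaws at speed $\varphi(1/3)$, and the registers stay where they are. Once free of the timer, the load always has speed at least $\frac13$, so it regains its cap within nine time units.

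In a clamp gate, the released jaw rises to $0$ and carries $X$ along if $X<0$. The load later withdraws the jaw without moving $X$. The same time bounds apply. ∎

### 5.2 Programs

Both instructions commute with multiplying all registers by the same positive number. It is therefore enough to compute up to a common positive factor.

Two opposite clamps clear a register. We can multiply a single register by $\kappa$ by mixing it with a spare zero register and then clearing the spare. Call this *damping*.

If we follow a mix by damping all the other registers, then, up to a common factor, both operands are replaced by $X+X'$. If we damp all registers but one, that one is in effect divided by $\kappa$. For nonnegative values this provides three operations.

1. *Copy:* mix with a zero register.
2. *Truncated difference* $u\ominus u'=\max(u-u',0)$: mix copies of $u$ and $u'$ with opposite signs, and clamp.
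3. *Sum*, provided that $u+u'\le4e$ for a designated register $e$: form $G=e/\kappa^2\ge4e$, and use $u+u'=G\ominus((G\ominus u)\ominus u')$.

We also have $\min(u,u')=u\ominus(u\ominus u')$.

**Theorem 2.** *Deciding whether two given rows of an instance come to rest at the same height is EXPTIME-complete.*

Proof: Membership is proved in Appendix A.1. For hardness, fix a language in EXPTIME and a Turing machine with binary tape which decides it.

Split the tape into two stacks, padded with zeros. We may assume that each step reads the two top symbols, changes the state, and pushes or pops at most one symbol on each stack. Halting states are absorbing, and the initial state is not accepting. The computation ends within $2^k$ steps, where $k$ is polynomial in the input length.

A register $e>0$ serves as the unit. Each state has a register, equal to $e$ for the current state and to $0$ for the others. A stack $s_1s_2\dots$ is stored as
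$$S=e\sum_{i\ge1}2s_i3^{-i}\in[0,e].$$
Its top symbol is given by
$$es_1=\min(e,\,3S\ominus e).$$
Popping gives $3S\ominus2es_1$, and pushing $s$ gives $(S+2es)/3$. To avoid the division, we triple the unit at every step.

A *case* is a state together with two top symbols. Its indicator $I\in\{0,e\}$ is the minimum of a state register and two numbers of the form $es_1$ or $e\ominus es_1$. For any state or stack register, let $C\in[0,3e]$ be three times the value prescribed for it in that case. Its next value, in the new unit $3e$, is
$$\sum_{\text{cases}}\min(3I,C).$$
No sum in this calculation exceeds $3e$. After computing the new values, we copy them into place and clear the work registers.

One step of the Turing machine is thus a fixed program. We start with $e=\frac12$ and the input on a stack, and apply Lemma 4. All coordinates are bounded by the largest cap, so Section 3.2 gives an instance in polynomial time.

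Let $x$ be the register of the accepting state. It has zero force and starts at $0$. The two rows which represent $x$ and $-x$ therefore start at the same height in Lemma 2, and receive the same shift in Note (iii). They end at the same height exactly when the input is rejected. Since EXPTIME is closed under complement, the theorem follows. ∎

Under the linear law, each execution of the program multiplies the actual coordinate $e$ by $3\cdot8^{-\ell}$ for a fixed integer $\ell\ge1$. So the final heights can require $2^{\Omega(n)}$ digits, even though each number in the instance has $O(n^2)$ digits.

## 6 Approximate prediction

The two outcomes in Theorem 2 are extremely close to each other. We now ask what happens when an error is permitted.

**Theorem 3.** *The final heights can be computed within $\varepsilon$ in time polynomial in $L$ and $1/\varepsilon$, and in space polynomial in $L$ and $\log(1/\varepsilon)$. When $\varepsilon$ is given in binary, this task is PSPACE-hard.*

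Proof: The algorithm is in Appendix A.2. For hardness, let $\Phi_0$ be a formula in conjunctive normal form in the variables $Y_1,\dots,Y_k$, with $k$ even. Put $\Phi_j=\neg\exists Y_j\,\Phi_{j-1}$. Then
$$\Phi_k=\forall Y_k\,\exists Y_{k-1}\cdots\forall Y_2\,\exists Y_1\,\Phi_0,$$
and deciding its truth is PSPACE-complete.

Take the clock with $T_0=4$, and read "on" as "true". Add the following timers, in order:

- For each $j$, a timer $\bar Y_j$ of level $0$ and delay $1$, inhibited by $Y_j$.
- For each clause, a timer of level $0$ and delay $2$, inhibited by its literals.
- A timer $V_0$ of level $0$ and delay $3$, inhibited by all clauses.
- For $j=1,\dots,k$, a timer $V_j$ of level $j$ and delay $T_j-1$, inhibited by $V_{j-1}$.

During a $j$-run, the values of $Y_{j+1},\dots,Y_k$ are fixed. We claim that if $\Phi_j$ is true for these values, then $V_j$ is on exactly in the last time unit of the run, and that otherwise it stays off.

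In a $0$-run $[t,t+4)$, the true literals are on by time $t+1$ and the false ones stay off. So the false clauses are on in $[t+2,t+4)$ and the true ones stay off. This proves the claim for $j=0$.

For $j\ge1$, the delay allows $V_j$ to be on only at times $t$ in the last unit of the run. For such $t$, the window $[t-T_j+1,t]$ lies in the run and meets the last unit of both its $(j-1)$-runs. Hence $V_j$ is on exactly when $\Phi_{j-1}$ is false in both. This proves the claim.

Finally, tie to $V_k$ a load of zero force which starts at $1$. If $\Phi_k$ is false, then $V_k$ is never near and the load never moves. If $\Phi_k$ is true, then $V_k$ is up at some time, so the load is pushed to $0$ and stays there. The two possible final heights of the corresponding row are known rationals which differ by $1/\Gamma$. It suffices to take $\varepsilon=1/(3\Gamma)$. ∎

## 7 Sinkhorn's algorithm

Fix a temperature $\tau>0$. Given $\beta\in\mathbb R^n$, rescale the rows of the matrix $\exp((c_{ij}+\beta_j)/\tau)$ so that their sums are $a_i$. Let $s_j(\beta)$ be the resulting column sums. Sinkhorn's algorithm starts from $\beta^0=0$ and iterates the map
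$$\Psi(\beta)_j=\beta_j+\tau\log\frac{b_j}{s_j(\beta)}.$$

Wang [Wan26] proved that $\beta^{\lfloor t/\tau\rfloor}$ converges as $\tau\to0$ to a piecewise linear curve, the *cold Sinkhorn dynamics*. This curve stops at a dual optimum after finitely many phases.

**Theorem 4.** *If $4$ divides $n$, the cold Sinkhorn curve of an $n\times n$ problem can have at least $2^{n/4}$ linear pieces. For rational data, deciding whether two given coordinates of its end point are equal is EXPTIME-hard.*

Proof: Take the slider system of Theorem 1 or Theorem 2. Its forces do not depend on the law, so we may first define $\sigma,a,b$ by (7), and then use the law
$$\varphi(u)=\frac1{2\sigma}\log\frac{1+\sigma u}{1-\sigma u}.$$
Rational caps satisfying (8) can be computed in polynomial time. Let $c$ and $y(t)$ be as in Section 3.2. We start the iteration at $y(0)$; adding $y_j(0)$ to each $c_{ij}$ turns this into a start at $0$.

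Sections 4 and 5 analyse the sliders under every law. So it suffices to prove

$$\beta^{\lfloor t/\tau\rfloor}\longrightarrow\hat y(t):=y(2\sigma t). \tag{10}$$

The map $\Psi$ preserves the coordinatewise order and commutes with adding a constant. It is therefore nonexpansive in the maximum norm. Since $y(0)$ is feasible and $c_{ii}=0$, we have $a_j/n\le s_j(y(0))\le n$. So the first step has length $O(\tau)$, and no later step is longer.

Consider a compact time interval $J$ in the interior of a phase of $\hat y$, or of its final period of rest. On $J$ the velocity is $\omega_j=2\sigma\varphi(v_j)$. Let $E$ be the set of pairs with $\hat y_i-\hat y_j=c_{ij}$ on $J$. It contains the diagonal. All other slacks are bounded away from zero on $J$.

Define
$$P_{ij}=\frac{2\sigma\mu_{ij}}{1+\sigma v_j}\quad(i\ne j),\qquad P_{ii}=a_i-\sum_{j\ne i}P_{ij}.$$
By (6) and (7), $P$ is nonnegative. It is supported on $E$ and has row sums $a_i$. Since $v_i=v_j$ whenever $\mu_{ij}>0$, equation (5) gives the column sums
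$$a_j+\frac{2\sigma(w_j-v_j)}{1+\sigma v_j}=b_j\,\frac{1-\sigma v_j}{1+\sigma v_j}=b_j\exp(-\omega_j).$$

We use the approximate scaling theorem [RS89]. It states that if a nonnegative matrix supported on $E$ has given positive row and column sums, then positive diagonal scalings of the indicator matrix $1_E$ approach these sums arbitrarily closely. Thus, for any $\delta>0$, there is a vector $\zeta$ with the following property. After the rows of $1_E(i,j)\exp\zeta_j$ are rescaled to $a$, its column sums are within a factor $\exp\delta$ of $b_j\exp(-\omega_j)$.

As $\tau\to0$, the matrix $\exp((c_{ij}+\hat y_j-\hat y_i)/\tau)$ tends to $1_E$ uniformly on $J$. Hence, for small $\tau$ and $t,t+\tau\in J$,
$$\big\|\Psi(\hat y(t)+\tau\zeta)-\hat y(t+\tau)-\tau\zeta\big\|_\infty\le2\delta\tau.$$
By nonexpansiveness, the error in (10) grows over $J$ by at most $2\delta|J|+O(\tau)$.

Finitely many such intervals cover any bounded time interval, except for a set of arbitrarily small length. On that set both curves have bounded speed. Since $\delta$ is arbitrary, (10) follows. ∎

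## 8 Final comments

1. Letting a point slide down a polyhedron is the gravitational method of Chang and Murty [CM89]. Morin, Prabhu and Zhang [MPZ01] showed that it can take exponentially many steps on general linear programs. Theorem 1 obtains this behaviour from transportation constraints alone. Doubling the work with each new pair of elements goes back to Zadeh's networks [Zad73]. In contrast, minimum-mean cycle cancelling, which is steepest descent for the primal flow problem in the $\ell_1$ norm, is strongly polynomial [GT89].

2. The hardness of predicting the simplex method was studied in [DS15, APR14, FS15], and the last two papers obtain PSPACE-completeness. The closest precedent for Theorem 2 is the EXPTIME-completeness of finite-horizon value iteration [BKN19]. We owe to it the idea of iterating a homogeneous program on exponentially long numbers. There the iteration is imposed from outside, whereas here constant forces must produce it.

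3. The stack encoding follows Siegelmann and Sontag [SS95]. The doubling of variables in Section 3.2 is standard; see [Min06]. Layers of rapidly decreasing influence were used by Kawamura [Kaw10] to prove that Lipschitz differential equations are PSPACE-hard.

4. Weights with many digits are necessary. At a collision, the new velocity $v'$ is the shortest vector in a convex set containing the old velocity $v$. So $|v|^2-|v'|^2\ge|v-v'|^2$. For integer weights, Lemma 1 shows that this is at least $(2n)^{-4}$. There are then at most $(2n)^4(\sum a_i^2+\sum b_j^2)$ collisions. In particular, the free machine is polynomial for the assignment problem.

5. Hardness of the final position also needs several equilibria. If no proper nonempty set of rods has zero net weight (Hénon's Assumption 2), the equilibrium is unique up to translation. The sum of the heights is conserved, so the final position can then be found by linear programming.

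6. Vergis, Steiglitz and Dickinson [VSD86] asked whether an analog device can outperform a digital computer by more than a polynomial factor. Theorem 3 shows that this one cannot, as long as its final position is read with polynomial accuracy.

## Appendix A: Upper bounds

### A.1 Exact simulation

By Lemma 1, different phases have different sets of contacts. The nonempty contact sets are the cells of the regular subdivision of $\Delta_{n-1}\times\Delta_{n-1}$ induced by $c$. This subdivision can be refined to a triangulation, and every triangulation of this product has $\binom{2n-2}{n-1}$ maximal simplices, each with $2n-1$ vertices [DRS10]. Including the empty set, there are therefore at most
$$2^{2n-1}\binom{2n-2}{n-1}<16^n$$
contact sets.

In each phase, the velocity solves a convex quadratic program of polynomial size, and can be computed exactly in polynomial time [KTK79]. The duration of the phase is a gap in (1) divided by a difference of two velocities. So a common denominator of the heights gains only polynomially many digits per phase. The heights stay bounded, since their distance to an equilibrium cannot increase. The whole motion can thus be computed exactly in exponential time.

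### A.2 Approximate simulation

Write $x=(\alpha,\beta)$ and $w=(-a,b)$, and let $K$ be the polyhedron (1). Choose a minimizer $x^*$ of $U$ with $\max\beta_j^*=0$. At a minimizer every rod is in contact, so $\alpha_i^*\in[0,1]$ and $\beta_j^*\in[-1,0]$. Hence $|x(0)-x^*|^2\le2n$.

Let $g(x)=U(x)-U(x^*)$. Then $g(x(0))\le\sum a_i$ and $\dot g=-|v|^2$. By Lemma 1, every nonzero speed is at least $2^{-\mathrm{poly}(L)}$. The machine is therefore at rest by a known time $T=2^{\mathrm{poly}(L)}$.

Let $\Pi_K$ denote projection onto $K$, and define
$$y_0=x(0),\qquad y_{k+1}=\Pi_K(y_k+d_kw),\qquad 1+\frac\delta2\le\frac{d_{k+1}}{d_k}\le1+\delta.$$
Put $u_k=(y_{k+1}-y_k)/d_k$ and $g_k=g(y_k)$. The projection satisfies

$$\langle w-u_k,\,z-y_{k+1}\rangle\le0\qquad(z\in K). \tag{11}$$

Taking $z=x^*$ gives $2d_kg_{k+1}\le|y_k-x^*|^2-|y_{k+1}-x^*|^2$. Therefore $\sum d_kg_{k+1}\le n$.

Let $y(t)$ interpolate the $y_k$ linearly at the times $t_k=d_0+\dots+d_{k-1}$. Since $y(t)\in K$, we have $\langle\dot x-w,x-y\rangle\le0$. On $[t_k,t_{k+1}]$, this and (11) give
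$$\frac12\frac{d}{dt}|x-y|^2\le\langle w-u_k,\,y_{k+1}-y\rangle\le(t_{k+1}-t)\,\frac{g_k-g_{k+1}}{d_k}.$$
Integrating and summing by parts, we obtain
$$|x(t_m)-y_m|^2\le\sum_{k<m}d_k(g_k-g_{k+1})\le d_0g_0+\delta n.$$

For $0<\varepsilon<1$, choose $\delta=\varepsilon^2/(8n)$ and $d_0=\varepsilon^2/(8\sum a_i)$. The error is at most $\varepsilon/2$, and $t_m\ge T$ after $m=\varepsilon^{-2}\,\mathrm{poly}(L,\log(1/\varepsilon))$ steps.

The $d_k$ can be chosen as rationals of length polynomial in $L$ and $\log(1/\varepsilon)$. Round each iterate with error at most $\varepsilon/(2m)$. Projections are nonexpansive, so these errors add up to at most $\varepsilon/2$. Each step is again a convex quadratic program of polynomial size, and only the current iterate is stored. This gives both upper bounds in Theorem 3.
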